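# On the Optimality Gap of Deficit Scheduling for the Credibility of Real-time Information Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an access point that serves real-time flows over independent unreliable links. Each flow pays a common convex *loss-of-credibility* (LoC) when it has too few timely deliveries in the last $T$ intervals. Guo and Hou showed, assuming complete resource pooling, that their MDVF policy is near-optimal for a Brownian approximation of this problem. We analyze the LoC itself and compare MDVF with all causal policies.

For quadratic cost, we prove that MDVF is within a network-dependent additive constant of optimal, uniformly in $T$, if and only if the network satisfies an explicit nondegeneracy condition. Otherwise the gap has order $T$. The condition is weaker than complete resource pooling and holds for all requirements outside finitely many hyperplanes. Under it, the upper bound extends to every convex cost, in terms of its curvature. For quadratic cost, complete resource pooling, small spare capacity $\delta\ge0$ per flow and large $T$, we also prove that MDVF is within a factor $1+O(\delta^2+1/T)$ of optimal, even when the optimal LoC is exponentially small.

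## I. Introduction

Applications such as industrial monitoring and virtual reality estimate the state of a source from its recent updates. A good long-term delivery rate is not enough for them, because one burst of losses can spoil the estimate. Guo and Hou [1] captured this with the loss-of-credibility (LoC), a convex penalty on each flow's shortage of timely deliveries in a sliding window of $T$ intervals.

Their analysis replaces the number of deliveries in a window by a Gaussian random variable. Assuming complete resource pooling, they reduce the approximate problem to minimizing a variance $\sigma_{TOT}^2$ over ergodic policies. Their main theorem states that the Minimum-Drift-and-Variance-First (MDVF) policy, with parameter $\epsilon$, comes within $\beta/\epsilon$ of the minimum variance, where $\beta$ is a constant. This does not bound the excess LoC for any given $T$. The approximation is a limit for a fixed policy, whereas a competing policy may know $T$ and react to the contents of the window.

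We bound the excess LoC directly, against all causal policies. Throughout, success probabilities lie strictly between 0 and 1. Constants depend on the network, but not on $T$ or $\epsilon$.

We first show that, in every *nondegenerate* network, the excess LoC of MDVF is at most a constant times the curvature of the cost (Theorem 1). For quadratic cost the excess is therefore bounded, although the LoC can grow like $T^2$. Nondegeneracy allows several bottlenecks and holds for almost all requirements.

An additive bound says little when the LoC is tiny. For quadratic cost under complete resource pooling, we therefore also prove a multiplicative bound, valid for large $T$ when the spare capacity is small (Theorem 2). The proof determines the optimal LoC up to a constant factor in a regime where it decays exponentially.

We then show that nondegeneracy is necessary. In every degenerate network with quadratic cost, the excess has order exactly $T$ (Theorem 3). Along the way, we find that the term $\beta/\epsilon$ in [1] can be replaced by zero (Corollary 1).

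Section II describes the model. Section III formulates a benchmark problem for a single window. Section IV presents the policy, and Section V proves the three theorems. Section VI discusses related work, and Section VII concludes.

## II. System Model

We use the model of [1]. An access point (AP) serves the clients $[N]=\{1,\dots,N\}$. Time is divided into intervals of $\tau$ slots. Each client gets one new packet at the start of each interval, and the packet expires at its end. In a slot, the AP may transmit one undelivered packet and learns the outcome at once. A transmission for client $i$ succeeds with probability $p_i\in(0,1)$, independently of the past.

Let $D_i(t)$ indicate a delivery to client $i$ in interval $t$. Put $X_i(t)=\sum_{s\le t}D_i(s)$ and $Y_i(t)=D_i(t)/p_i$, and let $\mathcal F_t$ be the history of the first $t$ intervals. Client $i$ requires $q_iT$ deliveries per window, where $q_i\in(0,1]$. With $w_i=q_i/p_i$, its signed shortage is
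$$\theta_i(t)=w_iT-\sum_{s=t-T+1}^{t}Y_i(s).$$
We have $\theta_i(t)\le\bar wT$, where $\bar w=\max_i1/p_i$.

The cost $C:\mathbb R\to\mathbb R$ is convex and vanishes on $(-\infty,0]$. Equivalently,
$$C(y)=\int_{[0,\infty)}(y-a)^+\,\nu(da),\tag{1}$$
where the measure $\nu$ is the second derivative of $C$. The *quadratic cost* is $C(y)=(y^+)^2$, for which $\nu(da)=2\,da$.

The LoC of a policy $\eta$ and the optimal LoC are
$$L_T|\eta=\limsup_{\mathbb T\to\infty}\frac1{\mathbb T}\sum_{t=T+1}^{T+\mathbb T}\sum_{i=1}^NE\,C(\theta_i(t)),\qquad L_T^*=\inf_\eta L_T|\eta .$$
The infimum is over all causal policies. They may depend on $T$ and $C$, randomize, idle, and fail to be ergodic.

We write $x_S=\sum_{i\in S}x_i$. The vector $\mathbf 1_S$ is the indicator of $S$, and $\mathbf 1=\mathbf 1_{[N]}$ and $e_i=\mathbf 1_{\{i\}}$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $(N,\tau,p,q)$.

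## III. The Formulation of a Benchmark Problem

In this section, we describe the constraints that all policies obey. We then study a problem with only one window, which will provide the lower bound on $L_T^*$.

### A. Constraints on the means

Let $G_i$ be the geometric number of transmissions that a packet of client $i$ needs, and let $f(S)=E\min\{\tau,G_S\}$. In any interval, $EY_i$ equals the expected number of slots given to client $i$. Hence $EY_S\le f(S)$, with equality when $S$ is served first [2].

An *order* $\pi$ serves the clients one after another, repeating each packet until it is delivered. Let $x^\pi$ be the mean of $Y$ under $\pi$. The function $f$ is submodular. By Edmonds' theorem [3], the polytope
$$\mathcal P=\{x:\ x_S\le f(S)\text{ for all }S,\ \ x_{[N]}=f([N])\}$$
is the convex hull of the vectors $x^\pi$, and $x^\pi$ maximizes $\langle v,x\rangle$ over $\mathcal P$ whenever $\pi$ sorts $v$ in nonincreasing order. In particular, each point of $\mathcal P$ is the mean of $Y$ under some random order.

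Let $x^*$ be the Euclidean projection of $w$ onto $\mathcal P$, and put $\mu=w-x^*$. Call $S$ *tight* if $x^*_S=f(S)$. Fix $\alpha>0$ such that $f(S)-x^*_S\ge\alpha\sqrt N$ for every $S$ that is not tight.

The vector $\mu$ belongs to the normal cone
$$\mathcal K=\{v:\langle v,x-x^*\rangle\le0\text{ for all }x\in\mathcal P\}.$$
By Edmonds' theorem and summation by parts, $v\in\mathcal K$ exactly when all upper level sets of $v$ are tight.

Two clients are in the same *pool* if no tight set contains exactly one of them. Every vector in $\mathcal K$ is constant on each pool. By submodularity, tight sets are closed under union and intersection, so each pool is the difference of two nested tight sets.

**Definition 1.** The network is *nondegenerate* if any two clients with $\mu_i=\mu_j\ge0$ and $x_i^*+x_j^*>0$ are in the same pool.

On a pool $I=S\setminus S'$, with $S'\subset S$ tight, the value of $\mu$ is $(w_I-f(S)+f(S'))/|I|$. Equality of these values for two pools is a nontrivial linear equation in $q$, from a finite list. Thus, for given $(N,\tau,p)$, the degenerate $q$ lie in finitely many hyperplanes.

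The assumption in [1] is *complete resource pooling* (CRP): only $\emptyset$ and $[N]$ are tight. There is then one pool, so the network is nondegenerate. Moreover, $\mu=-\delta\mathbf 1$, where
$$\delta=\big(f([N])-w_{[N]}\big)/N$$
is the spare capacity per flow, which may be negative. Under CRP, all our constants depend on $q$ only through $x^*$, and so are uniform in $\delta$.

### B. Two identities for one interval

**Lemma 1.** *There is a polynomial $\Psi$ such that $E\prod_i(1+vY_i)=\Psi(v)$ for all complex $v$, under every work-conserving policy for one interval.*

*Proof.* A transmission for client $i$ multiplies the product by $1+v/p_i$ with probability $p_i$, and hence by $1+v$ on average. The number of transmissions is $\Gamma=\min\{\tau,G_{[N]}\}$. Therefore $E[(1+v)^{-\Gamma}\prod_i(1+vY_i)]=1$ for $v\ne-1$. All packets are delivered when $\Gamma<\tau$, so
$$E\prod_i(1+vY_i)=(1+v)^\tau+E\big[1-(1+v)^{\tau-\Gamma}\big]\prod_i\Big(1+\frac v{p_i}\Big).$$
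The right side is a polynomial that does not depend on the policy. ∎

In [1], $\bar X_i$ is the long-term delivery rate of client $i$, and $\sigma_{TOT}^2$ is the long-term average of $Y_{[N]}^2$ minus $f([N])^2$.

**Corollary 1.** *Every ergodic work-conserving policy has*
$$\sigma_{TOT}^2=\sum_i\bar X_i/p_i^2+\Psi''(0)-f([N])^2.$$
*Hence Theorem 3 of [1] holds with $0$ in place of $\beta/\epsilon$.*

*Proof.* We have $Y_{[N]}^2=\sum_iY_i/p_i+2\sum_{i<j}Y_iY_j$. By Lemma 1, the last term has conditional mean $\Psi''(0)$ in every interval. The two policies compared in that theorem are work-conserving and have the same rates $\bar X_i$. ∎

**Lemma 2.** *Let the orders $\pi=(U,i,j,\dots)$ and $\pi'=(U,j,i,\dots)$ differ only by swapping $i$ and $j$. There is $\chi\in[0,\bar w]$, with $\chi=0$ if $|U|\ge\tau$, such that every function $\phi$ satisfies*
$$E_\pi\phi(D)-E_{\pi'}\phi(D)=\chi\Big(p_i[\phi(\mathbf 1_U+e_i)-\phi(\mathbf 1_U)]-p_j[\phi(\mathbf 1_U+e_j)-\phi(\mathbf 1_U)]\Big).$$

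*Proof.* Use the same $G$ for both orders. The outcomes agree outside the event $\{G_U\le\tau<G_U+G_i+G_j\}$. On this event, $\pi$ delivers $U$ or $U\cup\{i\}$, and $\pi'$ delivers $U$ or $U\cup\{j\}$. The larger outcomes have probabilities $p_i\chi$ and $p_j\chi$, where
$$\chi=E\sum_{\substack{a,b\ge0\\a+b=\tau-G_U-1}}(1-p_i)^a(1-p_j)^b.\qquad∎$$

### C. The single-window problem

Fix disjoint sets $H,B\subseteq[N]$. For a vector $n\in\mathbb Z^N$ of remaining demands, define
$$V_0(n)=\sum_{i\in H}\frac{n_i}{p_i}+\sum_{i\in B}\frac{n_i^+}{p_i},\qquad V_{k+1}(n)=\min E\,V_k(n-D).$$
The minimum is over all policies for one interval. Thus $V_k(n)$ is the least expected terminal cost with $k$ intervals left.

The value of one extra transmission for client $i$ is
$$g_i^k(n)=p_i[V_k(n)-V_k(n-e_i)].$$
It equals $1$ on $H$, equals $0$ outside $H\cup B$, and lies in $[0,1]$ on $B$. For $i\in B$,
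$$g_i^k(n)=0\ \text{ if }n_i\le0,\qquad g_i^k(n)=1\ \text{ if }n_i>k.\tag{2}$$

An order is *layered* if it serves $H$ first and $B$ next. It is *$n$-sorted* if it is layered and serves $B$ in nonincreasing order of $n_i$. We need the following auxiliary fact, of the longest-queue-first type (cf. [4]).

**Lemma 3.** *For all $k\ge0$ and $n$:*

(i) *$g_i^k(n)\ge g_j^k(n)$ whenever $i,j\in B$ and $n_i\ge n_j$;*

(ii) *every $n$-sorted order attains $V_{k+1}(n)$.*

*Proof.* We use induction on $k$. Part (i) holds for $k=0$ by (2).

We first derive (ii) from (i). Number the clients according to an $n$-sorted order. For a function $\phi$ of the delivered set, let
$$\mathsf A_i\phi(U)=p_i\phi(U\cup\{i\})+(1-p_i)\phi(U).$$
These operators commute. Call $\phi$ *ordered* if $\mathsf A_i\phi(U)\le\mathsf A_j\phi(U)\le\phi(U)$ for all $i\le j$ outside $U$. By (i), the function $U\mapsto V_k(n-\mathbf 1_U)$ is ordered.

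Suppose $\phi$ is ordered, and let $\phi'$ be the optimal cost with one more slot. Then $\phi'\le\phi$, and $\phi'\le\mathsf A_j\phi$ for all $j$. Also $\phi'(U)=\mathsf A_l\phi(U)$, where $l$ is the first client outside $U$. In particular, $\mathsf A_l\phi'(U)\le\phi'(U)$. For $j>l$ outside $U$,
$$\mathsf A_j\phi'(U)=\mathsf A_l\mathsf A_j\phi(U).$$
This is nondecreasing in $j$, at least $\mathsf A_l\phi'(U)$, and at most $\mathsf A_l\phi(U)=\phi'(U)$. So $\phi'$ is ordered. Repeating this $\tau$ times proves (ii).

We next prove (i) for $k+1$. Suppose $i\in B$ comes last among the clients of $B$ with demand $n_i$ in an $n$-sorted order $\pi$. Then $\pi$ is also $(n-e_i)$-sorted, and (ii) gives
$$g_i^{k+1}(n)=E_\pi\,g_i^k(n-D).\tag{3}$$
If $n_i>n_j$, choose $\pi$ so that (3) holds for both clients. Since $n_i-D_i\ge n_j-D_j$, the claim follows.

If $n_i=n_j$, choose $n$-sorted orders $\pi=(U,i,j,\dots)$ and $\pi'=(U,j,i,\dots)$ in which this pair comes last among its ties. Let $\phi(D)=\max\{g_i^k,g_j^k\}(n-D)$. We have $D_i\ge D_j$ under $\pi$ and $D_j\ge D_i$ under $\pi'$. So (i) and (3) give $g_j^{k+1}(n)=E_\pi\phi$ and $g_i^{k+1}(n)=E_{\pi'}\phi$. With $n'=n-\mathbf 1_U$, Lemma 2 shows that their difference is
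$$\chi\Big(p_i[g_j^k(n'-e_i)-g_j^k(n')]-p_j[g_i^k(n'-e_j)-g_i^k(n')]\Big).$$
Both terms are $p_ip_j$ times the same mixed second difference of $V_k$, so they cancel. ∎

An interval belongs to $T$ different windows, and these may call for different sorted orders. The next lemma resolves this conflict. On a set of states whose width is proportional to $k$, all layered orders are optimal up to an exponentially small error. We write $\operatorname{osc}v=\max_{i\in B}v_i-\min_{i\in B}v_i$.

**Lemma 4.** *Suppose $H$ and $H\cup B$ are tight, $B$ is a pool, and $|H|<\tau$. Put $b_i=n_i/p_i-kx_i^*$. There is a constant $\zeta>0$ such that*
$$\operatorname{osc}b\le\zeta k\quad\Longrightarrow\quad\operatorname{osc}g^k(n)\le Ke^{-ck}.$$

*Proof.* We may assume $|B|\ge2$ and $k\ge1$. Choose $\zeta\le1/2$ with $(\tau+3N)\zeta<\alpha/2$.

Suppose first that $b_i\ge\zeta k$ on $B$. For every $n'$,
$$V_k(n')\ge\sum_{i\in H\cup B}n_i'/p_i-kf(H\cup B).$$
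Using independent random orders with mean $x^*$ exceeds this bound by $\sum_{i\in B}E(X_i(k)-n_i')^+/p_i$. By Hoeffding's inequality, the excess is at most $Ke^{-ck}$ for $n'=n$ and for each $n'=n-e_j$. Hence $|g_j^k(n)-1|\le Ke^{-ck}$ on $B$. If instead $b_i\le-\zeta k$ on $B$, the same argument with $H$ in place of $H\cup B$ gives $g_j^k(n)\le Ke^{-ck}$ on $B$.

In the remaining case, $|b_i|\le2\zeta k$ on $B$. Run sorted orders from $n$, and let $n(s)$ be the demand after $s$ intervals. In a sorted order, consider the last client of $B$ with the largest demand, and the last client of $B$ overall. By Lemma 3, they attain the maximum and the minimum of $g$ on $B$, and (3) applies to both. Hence $\operatorname{osc}g^{k-s}(n(s))$ is a submartingale with values in $[0,1]$. It vanishes when $n(s)$ is constant on $B$. Optional stopping gives
$$\operatorname{osc}g^k(n)\le P\big(\operatorname{osc}n(s)>0\text{ for all }s\le k\big).\tag{4}$$

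Say that a nonempty set $S\subsetneq B$ *splits* at time $s$ if $n_i(s)\ge n_j(s)+2$ for all $i\in S$ and $j\in B\setminus S$. In that case $n_i(s-1)>n_j(s-1)$, so $i$ precedes $j$ in interval $s$ and $D_i(s)\ge D_j(s)$. Hence $S$ also splits at time $s-1$. By induction, every order up to time $s$ begins with $H$, then $S$, then $B\setminus S$. Since $H\cup S$ is not tight, such orders satisfy
$$x^\pi_S\ge x_S^*+\alpha,\qquad x^\pi_{B\setminus S}\le x^*_{B\setminus S}-\alpha.$$

Let $s_0=\lceil(1-\zeta)k\rceil$. By Azuma's inequality, with probability at least $1-Ke^{-ck}$, each $\sum_{s\le s_0}Y_i(s)$ is within $\zeta k$ of the sum of its conditional means. If $S$ splits at time $s_0$ on this event, then
$$\sum_{i\in S}\frac{n_i(s_0)}{p_i}\le(\tau+3N)\zeta k-\alpha s_0<0,\qquad\sum_{j\in B\setminus S}\frac{n_j(s_0)}{p_j}\ge\alpha s_0-3N\zeta k>0.$$
This contradicts the splitting. So, with probability at least $1-Ke^{-ck}$, no set splits at time $s_0$. Then none splits later either.

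When no set splits, $\sum_{i\in B}(n_i-\min_Bn)<N^2$. Since $|H|<\tau$ and all $p_i<1$, each interval has probability at least $c$ of delivering the first client of $B$ and no other client of $B$. Such an interval lowers this sum by one, if it is positive. Each block of $N^2$ intervals after $s_0$ therefore reaches $\operatorname{osc}n=0$ with conditional probability at least $c^{N^2}$. There are $\lfloor(k-s_0)/N^2\rfloor$ blocks, so (4) is at most $Ke^{-ck}$. ∎

## IV. The Online Scheduling Policy

Fix $\epsilon\ge0$, and define the *deficit* of client $i$ by
$$d_i(t)=w_it-\frac{X_i(t)+\epsilon}{p_i}.$$
In interval $t$, the MDVF policy uses the order $\pi(t)$ that sorts $d(t-1)$ in nonincreasing order, with ties broken by index.

This is the policy of [1], because the target rates $\bar X_i^*/p_i$ used there differ from $w_i$ by a common constant. For $\epsilon=0$ it is the weighted-delivery debt policy of [2]. The policy uses neither $T$ nor $C$. Note that $\theta(t)=d(t)-d(t-T)$.

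Let $\rho(t)$ be the distance from $d(t)$ to $\mathcal K$. For a client $i$ in pool $I$, define
$$M_i(t)=\frac1{|I|}\sum_{s\le t}\big(x_I^{\pi(s)}-Y_I(s)\big),$$
which is a martingale with bounded increments.

Call interval $t$ *regular* if $\pi(t)$ sorts $\mu$ in nonincreasing order and $x_S^{\pi(t)}=f(S)$ for all tight $S$. Under CRP, every interval is regular. We write $o_t$ for any sequence whose absolute values have long-term average zero. Such a sequence may depend on $T$, $C$ and $\epsilon$.

**Lemma 5.** *In every network, MDVF has the following properties.*

(a) *There is a constant $c_1>0$ with*
$$E[e^{c_1\rho(t+1)}\mid\mathcal F_t]\le(1-c)e^{c_1\rho(t)}+K.\tag{5}$$
*Hence $Ee^{c_1\rho(t)}\le K$ for all large $t$. Inequality (5) survives any change in the conditional law of $D(t+1)$ that moves the mean of $Y(t+1)$ by at most $\alpha/2$.*

(b) *Interval $t$ is regular with probability $1-o_t$.*

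(c) *If intervals $s+1,\dots,t$ are regular, then*
$$\big|d_i(t)-d_i(s)-\mu_i(t-s)-M_i(t)+M_i(s)\big|\le2\rho(s)+2\rho(t).$$

*Proof.* (a) We follow the drift method of [5]–[7]. Write $d(t)=d_\parallel+d_\perp$, where $d_\parallel$ is the projection onto $\mathcal K$. Let $\rho=\|d_\perp\|$ and $x=x^{\pi(t+1)}$.

The vector $d_\perp$ is orthogonal to $d_\parallel$. It has nonpositive inner product with $\pm\mathbf 1$ and with $\mathbf 1_S$ for every tight $S$. So $x^*+\alpha d_\perp/\rho\in\mathcal P$ when $\rho>0$. Since $x$ maximizes $\langle d(t),\cdot\rangle$ over $\mathcal P$,
$$\langle d_\perp,x-x^*\rangle\ge\langle d(t),x-x^*\rangle\ge\alpha\rho.$$
Because $d_\parallel+\mu\in\mathcal K$, we have $\rho(t+1)\le\|d_\perp+x^*-Y(t+1)\|$. Thus
$$E[\rho(t+1)^2\mid\mathcal F_t]\le\rho^2-\alpha\rho+K,$$
even after the permitted change of law. So $\rho$ has drift at most $-\alpha/4$ above a constant threshold. Its increments are bounded, and a second-order expansion of the exponential gives (5) for small $c_1$.

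(b) We have $\langle d(t),x^*-x\rangle\le0\le\langle\mu,x^*-x\rangle$. Expanding the square gives $E\|d(t)-\mu t\|^2\le\|d(0)\|^2+Kt$. Hence $d(t)/t\to\mu$ in mean square, and $\pi(t)$ sorts $\mu$ with probability tending to one.

It also follows that $Ex^{\pi(t)}$ has long-term average $x^*$. For a tight $S$, the variable $f(S)-x_S^{\pi(t)}$ is nonnegative, takes finitely many values, and has mean $o_t$. So it is nonzero with probability $o_t$.

(c) In a regular interval, $x_I^{\pi}=x_I^*$ for each pool $I$. The average of $d$ over the pool of $i$ therefore changes by exactly $\mu_i(t-s)+M_i(t)-M_i(s)$. At any time, $d_i$ is within $2\rho$ of this average. ∎

## V. Performance Analysis of the MDVF Policy

### A. The additive gap

For a constant $c_0>0$, define the *effective curvature* of the cost by
$$\kappa_T=\sup_{0\le a\le\bar wT}\ \nu([a,a+1])\exp\Big(-\frac{c_0}T\min_i(a-\mu_iT)^2\Big).$$
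The exponential factor discounts shortages that rarely occur. If $C'$ is Lipschitz, then $\kappa_T$ is at most its Lipschitz constant.

**Theorem 1.** *In a nondegenerate network, there are constants $c_0$ and $K$ such that, for all $T\ge1$, all $\epsilon\ge0$ and all costs of the form (1),*
$$L_T|\mathrm{MDVF}\le L_T^*+K\kappa_T.$$
*In particular, the gap is at most $2K$ for quadratic cost.*

*Proof.* We treat each level $a\in[0,\bar wT]$ in (1) separately. Higher levels contribute nothing under any policy.

*Step 1: a lower bound for all policies.* Let $3\gamma$ be the smallest distance between distinct numbers in $\{0,\mu_1,\dots,\mu_N\}$, with $\gamma=1$ if $\mu=0$. For level $a$, take
$$H=\{i:\mu_iT>a+\gamma T\},\qquad B=\{i:|\mu_iT-a|\le\gamma T\}.$$
The sets $H$ and $H\cup B$ are upper level sets of $\mu$, so they are tight. On $B$, the vector $\mu$ is constant and nonnegative. If $B\ne\emptyset$ and $|H|<\tau$, then $x_B^*=f(H\cup B)-f(H)>0$, and nondegeneracy makes $B$ a pool. Under CRP we instead take $H=\emptyset$ and $B=[N]$ at every level, so that $\gamma$ plays no role.

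Define
$$\Phi_a(\theta)=\sum_{i\in H}(\theta_i-a)+\sum_{i\in B}(\theta_i-a)^+\le\sum_i(\theta_i-a)^+.$$
For $u\in[0,1)$, put $m_i=\lfloor q_iT-p_ia+u\rfloor$. For the window ending at $t$, let $n^k=m-X(t-k)+X(t-T)$ be the demand with $k$ intervals left. For real $y$, we have $\int_0^1\lfloor y+u\rfloor\,du=y$ and $\int_0^1\lfloor y+u\rfloor^+du=y^+$. Hence
$$\Phi_a(\theta(t))=\int_0^1V_0(n^0)\,du.$$
Every policy has $EV_0(n^0)\ge V_T(m)$ in every window. Therefore
$$L_T^*\ge\underline L:=\iint V_T(m)\,du\,\nu(da).$$

*Step 2: the loss in one interval.* Under MDVF, let
$$r_k=E[V_k(n^k)\mid\mathcal F_{t-k-1}]-V_{k+1}(n^{k+1}).$$
Telescoping gives
$$E\sum_iC(\theta_i(t))-\underline L=E\int\Big[\sum_i(\theta_i(t)-a)^+-\Phi_a(\theta(t))\Big]\nu(da)+\sum_{k=0}^{T-1}E\iint r_k\,du\,\nu(da).\tag{6}$$
For fixed $T$ and $C$, all these integrals are bounded. By Lemma 5(b), the event that the window has an irregular interval contributes $o_t$. We work on its complement, where all orders are layered.

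A layered order becomes sorted after at most $N^2$ adjacent swaps inside $B$. By Lemmas 2 and 3, $r_k=0$ if $B=\emptyset$ or $|H|\ge\tau$. Otherwise,
$$r_k\le K\max_U\ \operatorname{osc}g^k(n^{k+1}-\mathbf 1_U).$$
Each vector $n=n^{k+1}-\mathbf 1_U$ is within $1$ of $n^k$ in every coordinate. For $i\in B$, Lemma 5(c) gives
$$\frac{n_i}{p_i}-kx_i^*=d_i(t-k)-d_i(t-T)+k\mu_i-a+O(1)=y_k-a+O(R_k),$$
where
$$y_k=\mu_iT+M_i(t-k)-M_i(t-T),\qquad R_k=1+\rho(t-k)+\rho(t-T).$$
The value $y_k$ is the same for all $i\in B$.

Lemma 4 now gives $r_k\le Ke^{-ck}$ unless $R_k>ck$, and $r_k\le K$ in any case. By (2), $r_k=0$ unless $|a-y_k|\le K(k+R_k)$. Hence, for some constant $c_2>0$,
$$r_k\le Ke^{c_1R_k/8-c_2k}\,\mathbb I\{|a-y_k|\le K(k+R_k)\}.\tag{7}$$

*Step 3: summing the losses.* There are at most $N$ nonempty choices of $B$. Fix one, take $i\in B$, and put $\xi=y_k-\mu_iT$. A level $a\in[0,\bar wT]$ counted in (7) satisfies both $|a-\mu_iT|\le|\xi|+K(k+R_k)$ and $|a-\mu_iT|\le KT$. Thus
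$$(a-\mu_iT)^2/T\le2\xi^2/T+K(k+R_k).$$
Covering these levels by unit intervals bounds their $\nu$-measure by
$$K\kappa_T(k+R_k)\exp\big(2c_0\xi^2/T+c_0K(k+R_k)\big).$$
For small $c_0$, the integral of (7) is therefore at most
$$K\kappa_T\exp\big(c_1R_k/4+2c_0\xi^2/T-c_2k/2\big).$$
For large $t$, Lemma 5(a) gives $Ee^{c_1R_k/2}\le K$. For small $c_0$, Azuma's inequality gives $Ee^{4c_0\xi^2/T}\le K$. By the Cauchy–Schwarz inequality, the sum in (6) is at most $K\kappa_T\sum_ke^{-c_2k/2}+o_t$.

The first term of (6) is zero under CRP. In general, its integrand is at most $KT$ and vanishes unless $|\theta_i(t)-\mu_iT|>\gamma T$ for some $i$. By Lemma 5 and Azuma's inequality, this event has probability at most $Ke^{-cT}+o_t$. Also $\nu([0,\bar wT])\le KT\kappa_Te^{c_0KT}$. For small $c_0$, the first term is thus at most $K\kappa_T+o_t$. Averaging (6) over $t$ completes the proof. ∎

### B. The multiplicative gap

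We now assume CRP and define the decay rate of the LoC. For complex $v$ near $0$, put
$$z_i(v)=p_i\log(1+v/p_i),\qquad\lambda=-\sum_iz_i(v).$$
The map $v\mapsto\lambda$ is invertible near $0$. So we may define analytic functions of $\lambda$ by
$$\Lambda(\lambda)=\log\Psi(v)-\langle z(v),x^*\rangle,\qquad h(\lambda)=v\mathbf 1-z(v)=O(\lambda^2).$$

Note that $\prod_i(1+vY_i)=e^{\langle z,Y\rangle}$. By Lemma 1, $\Lambda=\log Ee^{\langle z,Y-x^*\rangle}$ under a random order with mean $x^*$. Hence $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\operatorname{Var}(Y_{[N]})/N^2>0$.

For small $\delta>0$, let $\lambda$ be the small positive root of $\Lambda'(\lambda)=\delta$, and set
$$J(\delta)=\lambda\delta-\Lambda(\lambda).$$
Then $\lambda$ has order $\delta$, and $J(\delta)$ has order $\delta^2$. The Brownian approximation retains only the quadratic term of $J$.

**Theorem 2.** *Assume CRP and quadratic cost. There are positive constants $\delta_0,T_0,K_0,K$, depending only on $(N,\tau,p,x^*)$, such that for $\delta\le\delta_0$, $T\ge T_0$ and all $\epsilon\ge0$,*
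$$L_T|\mathrm{MDVF}\le\Big(1+K\big((\delta^+)^2+1/T\big)\Big)L_T^*.$$
*If also $\delta\ge K_0/\sqrt T$, then $L_T^*$ is within a factor $K$ of $\delta^{-3}T^{-1/2}e^{-TJ(\delta)}$.*

*Proof.* Suppose first that $K_0/\sqrt T\le\delta\le\delta_0$, where $\delta_0$ is small and $K_0$ is large. Fix a late window, condition on the history before it, and count time from its start. Let $M(k)$ be the common martingale, shifted so that $M(0)=0$. Here $d_\perp$ is $d$ minus its coordinate average. Write $\rho_k=\|d_\perp(k)\|$.

*Step 1: a change of measure.* In each interval, $Y=x^*-\Delta M\,\mathbf 1-\Delta d_\perp$, where $\Delta$ denotes the increment. By Lemma 1,
$$W_k(\lambda')=\exp\big(\lambda'M(k)+\langle h(\lambda'),d_\perp(k)-d_\perp(0)\rangle-k\Lambda(\lambda')\big)$$
is a martingale with mean one for every small complex $\lambda'$. Let $\tilde P$ have density $W_T(\lambda)$. Each one-step factor is $1+O(\lambda)$, so (5) holds under $\tilde P$. By Jensen's inequality, it also holds with $c_1/2$ in place of $c_1$.

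Put $Z_k=\lambda(M(k)-\delta k)$. For $|\omega|\le1$, define
$$h_\omega=h(\lambda+\mathrm i\lambda\omega)-h(\lambda),$$
$$\Lambda_\omega=\Lambda(\lambda+\mathrm i\lambda\omega)-\Lambda(\lambda)-\mathrm i\lambda\omega\delta=-\tfrac12\Lambda''(\lambda)\lambda^2\omega^2\big(1+O(\lambda|\omega|)\big).$$
The identity $EW_k(\lambda+\mathrm i\lambda\omega)=1$ becomes
$$\tilde E\,e^{\mathrm i\omega Z_k+\langle h_\omega,d_\perp(k)\rangle}=e^{k\Lambda_\omega+\langle h_\omega,d_\perp(0)\rangle}.\tag{8}$$

*Step 2: a local estimate.* Let $\psi(y)=1/(1+y^2)$, and define
$$P_k=\sup_y\tilde E\big[e^{c_1\rho_k/2}\psi(Z_k-y)\big],\qquad Q_k=\sup_y\tilde E\,\psi(Z_k-y).$$
A *test function* is a real function $\phi(y)=\int\hat\phi(\omega)e^{\mathrm i\omega y}d\omega$, with $\hat\phi$ smooth and supported in $[-1,1]$. We will use two fixed test functions.

The vector $h_\omega$ and its first two derivatives in $\omega$ are $O(\lambda^2)$. So $\hat\phi(\omega)(e^{\langle h_\omega,d_\perp(k)\rangle}-1)$ and its first two derivatives are bounded by $K\lambda^2e^{c_1\rho_k/2}$. Multiply (8) by $\hat\phi(\omega)e^{-\mathrm i\omega y}$ and integrate. Integrating this error term by parts twice gives
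$$\Big|\tilde E\phi(Z_k-y)-\int\hat\phi(\omega)e^{-\mathrm i\omega y+k\Lambda_\omega+\langle h_\omega,d_\perp(0)\rangle}d\omega\Big|\le K\lambda^2P_k.\tag{9}$$
Since $\operatorname{Re}\Lambda_\omega\le-c\lambda^2\omega^2$, the integral has modulus at most $Ke^{c_1\rho_0/2}/(1+\lambda\sqrt k)$.

Choose a test function $\phi_0\ge0$ with $\phi_0(0)>0$. Then $\psi(y)\le K\sum_{j\in\mathbb Z}\phi_0(y-cj)/(1+j^2)$, so (9) yields
$$Q_k\le\frac{Ke^{c_1\rho_0/2}}{1+\lambda\sqrt k}+K\lambda^2P_k.$$
On the other hand, $|Z_{k+1}-Z_k|\le K\lambda$ and $|\psi'|\le\psi$. The drift inequality therefore gives
$$P_{k+1}\le e^{K\lambda}\big[(1-c)P_k+KQ_k\big].$$
After substituting the bound on $Q_k$, the coefficient of $P_k$ is at most $1-c/2$ for small $\lambda$. We iterate from $P_0=e^{c_1\rho_0/2}$, using $1+\lambda\sqrt k\le(1+\lambda\sqrt j)(1+\sqrt{k-j})$ for $j\le k$. This gives
$$P_k\le\frac{Ke^{c_1\rho_0/2}}{1+\lambda\sqrt k}.\tag{10}$$

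*Step 3: the gap.* In (7), we now have $y_k=M(T-k)-\delta T$ and $R_k=1+\rho_0+\rho_{T-k}$. Both are known after $T-k$ intervals. Since $\Lambda(\lambda)\ge0$,
$$1/W_{T-k}(\lambda)\le\exp\big(-TJ(\delta)-\lambda y_k+K\lambda^2R_k\big).$$
The integral of (7) over $a\ge0$ is at most
$$K(k+R_k)e^{c_1R_k/8-c_2k}\,\mathbb I\{y_k\ge-K(k+R_k)\}.$$
For $y'\ge0$, we have $e^{-y}\mathbb I\{y\ge-y'\}\le Ke^{2y'}\psi(y)$. Changing measure, we obtain for small $\lambda$
$$E\iint r_k\,du\,\nu(da)\le Ke^{-TJ(\delta)-c_2k/2}\,\tilde E\big[e^{c_1R_k/2}\psi(\lambda y_k)\big]\le\frac{Ke^{c_1\rho_0-TJ(\delta)-c_2k/2}}{1+\lambda\sqrt{T-k}}.$$
The last step uses (10) and $\lambda y_k=Z_{T-k}-\lambda\delta k$. Sum over $k$ and average over $\rho_0$. By (6) and Lemma 5(a),
$$L_T|\mathrm{MDVF}-L_T^*\le K\lambda^{-1}T^{-1/2}e^{-TJ(\delta)}.\tag{11}$$

*Step 4: the size of the LoC.* The average shortage in the window is $Z_T/\lambda$. So the cost of the window lies between $N\lambda^{-2}(Z_T^+)^2$ and $N\lambda^{-2}((Z_T+\lambda R_0)^+)^2$.

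For $y'\ge0$, we have $((y+y')^+)^2e^{-y}\le Ke^{3y'}\psi(y)$. The argument of Step 3, with $k=0$, then gives
$$L_T|\mathrm{MDVF}\le K\lambda^{-3}T^{-1/2}e^{-TJ(\delta)}.\tag{12}$$

For the reverse bound, Lemma 5(a) shows that $\rho_0\le K$ with probability at least $1/2$. Condition on such a history. Choose a constant $A$ and a test function $\phi\le\mathbb I_{[1,2A+1]}$ with $\hat\phi(0)>0$. For large $A$, a small multiple of a translate of $(1-y^2/A^2)\phi_0(y)$ has these properties.

Apply (9) with $k=T$ and $y=0$, and rescale $\omega$ by $\lambda\sqrt T$. By dominated convergence, the integral equals
$$\frac{\hat\phi(0)\sqrt{2\pi/\Lambda''(\lambda)}+o(1)}{\lambda\sqrt T}$$
as $\lambda\sqrt T\to\infty$, uniformly in small $\lambda$. By (10), the error in (9) is at most $K\lambda^2/(\lambda\sqrt T)$. For suitable $\delta_0$ and $K_0$, we conclude that
$$\tilde P(1\le Z_T\le2A+1)\ge c/(\lambda\sqrt T).$$
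By (10) and Markov's inequality, half of this lower bound remains if we also require $\rho_T$ to be below a large constant. On the resulting event, $1/W_T(\lambda)\ge ce^{-TJ(\delta)}$ and the cost is at least $\lambda^{-2}$. Thus
$$L_T|\mathrm{MDVF}\ge c\lambda^{-3}T^{-1/2}e^{-TJ(\delta)}.\tag{13}$$
By (11) and (13), the gap is at most $K\lambda^2L_T|\mathrm{MDVF}$. Together with (12), this proves both claims when $\delta_0$ is small.

Finally, suppose $\delta<K_0/\sqrt T$, and take $T_0\ge(K_0/\delta_0)^2$. For fixed $x^*$, the schedule of MDVF does not depend on $\delta$, and every shortage decreases as $\delta$ grows. So (13), applied at $\delta=K_0/\sqrt T$, gives $L_T|\mathrm{MDVF}\ge cT$. The gap is at most $K$ by Theorem 1, which proves the first claim for large $T_0$. ∎

### C. Degenerate networks

We now show that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 3.** *Let the cost be quadratic and let $\epsilon\ge0$. In every network, $L_T|\mathrm{MDVF}-L_T^*\le KT$. In a degenerate network, $L_T|\mathrm{MDVF}-L_T^*\ge cT$ for all large $T$.*

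*Proof.* For any vectors $y$ and $y'$,
$$0\le\|y'^+\|^2-\|y^+\|^2-2\langle y^+,y'-y\rangle\le\|y'-y\|^2.\tag{14}$$
The vector $\mu^+$ is a nonnegative combination of indicators of tight sets. So $E\langle\mu^+,\theta(t)-\mu T\rangle\ge0$ under every policy, and (14) gives $L_T^*\ge\|\mu^+\|^2T^2$. Under MDVF, Lemma 5 shows that this expectation is $o_t$ and that
$$E\|\theta(t)-\mu T\|^2\le KT+o_t.\tag{15}$$
The first claim follows from (14). For the second, we construct a better policy.

*Step 1: a feasible transfer.* By degeneracy, there are clients $i,j$ with $\mu_i=\mu_j\ge0$ and $x_i^*+x_j^*>0$, and a tight set that contains $i$ but not $j$.

Suppose $x_S^\pi=f(S)$. Then no client outside $S$ in the first $\tau$ positions of $\pi$ precedes a member of $S$. Otherwise, with positive probability, that client would take all remaining slots and leave $S$ with fewer than $\min\{\tau,G_S\}$.

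Write $x^*$ as a convex combination of vectors $x^\pi$ with positive weights. Each of these orders has $x_S^\pi=f(S)$ for all tight $S$. In one of them, the earlier of $i$ and $j$ is in the first $\tau$ positions. By the previous paragraph, the earlier one is $i$, so $x_i^*>0$. By the same paragraph, no tight set contains $j$ but not $i$. Hence
$$x'=x^*+\alpha(e_j-e_i)\in\mathcal P.$$

*Step 2: an event on which the transfer helps.* Let $I_i$ and $I_j$ be the pools of $i$ and $j$. Put $(v_i,v_j)=(0,1)$ if $x^*_{I_j}>0$. Otherwise put $(v_i,v_j)=(-1,0)$, and note that then $\mu_i=\mu_j=w_j>0$. In both cases, for fixed $A$ and large $T$,
$$(\mu_jT+v_jy)^+-(\mu_iT+v_iy)^+=y\qquad\text{for }0\le y\le A\sqrt T.\tag{16}$$

Let $\mathcal E_s\in\mathcal F_s$ be the event that
$$\big|M_l(s)-M_l(s-r)-v_lAr/\sqrt T\big|\le K_1\sqrt T\qquad\text{for }l\in\{i,j\},\ 0\le r\le T.$$
We claim that, for a constant $K_1$ independent of $A$ and for large $T$,
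$$P(\mathcal E_s)\ge\tfrac14e^{-KA^2}-o_s.\tag{17}$$

Let $I=I_j$ in the first case and $I=I_i$ in the second. In a regular interval, $x_I^\pi=x_I^*>0$, so some member of $I$ is in the first $\tau$ positions. The delivered set is a prefix of the order, and each prefix of length at most $\tau$ has probability at least $c$. Move probability $O(A/\sqrt T)$ between the prefix ending at that member and the prefix ending just before it, so that $(M_i,M_j)$ has drift $(v_i,v_j)A/\sqrt T$.

Do this in each regular interval of $(s-T,s]$. The likelihood ratio has second moment at most $(1+KA^2/T)^T\le e^{KA^2}$. Under the new law, all these intervals are therefore still regular with probability $1-o_s$. Kolmogorov's maximal inequality then gives $\mathcal E_s$ probability at least $1/2-o_s$ under the new law, for large $K_1$. The Cauchy–Schwarz inequality yields (17).

For $t>s$, the part of $M_l(t)-M_l(t-T)$ that accrues after time $s$ has conditional mean absolute value at most $K\sqrt T$, given $\mathcal F_s$. Lemma 5 and (16) thus give, for $s<t\le s+2T$,
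$$E\big[\mathbb I_{\mathcal E_s}(\theta_j(t)^+-\theta_i(t)^+)\big]\ge P(\mathcal E_s)\Big(\frac{A(s+T-t)^+}{\sqrt T}-K\sqrt T\Big)-K-o_s,$$
with $K$ independent of $A$.

Let $1\le\ell\le\sqrt T$, and let $\ell_t$ count the intervals of $(s,s+\ell]$ in the window ending at $t$. Then $\sum_t\ell_t=\ell T$, and $\sum_t\ell_t(s+T-t)^+\ge\ell T^2/4$ for large $T$. Fixing a large $A$ and using (17), we obtain for large $T$
$$\sum_t\ell_t\,E\big[\mathbb I_{\mathcal E_s}(\theta_j(t)^+-\theta_i(t)^+)\big]\ge c\,\ell T^{3/2}-o_s.\tag{18}$$

*Step 3: the better policy.* The AP maintains a virtual copy of MDVF. Ordinarily, it uses the order of the copy and feeds it the true outcomes. At each time $s\in\{2T,4T,\dots\}$, it checks whether $\mathcal E_s$ holds for the copy. If so, it uses independent random orders with mean $x'$ for the next $\ell$ intervals, and advances the copy with independently simulated outcomes. The copy has exactly the law of MDVF.

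Let $Y$ and $\theta$ refer to the copy, and $Y'$ and $\theta'$ to the real system. A window meets at most one block $(s,s+\ell]$. For such a window,
$$\theta(t)-\theta'(t)=\mathbb I_{\mathcal E_s}\alpha\ell_t(e_j-e_i)+\Xi_t,\qquad\Xi_t=\mathbb I_{\mathcal E_s}\sum_r\big[(Y'(r)-x')+(x^*-Y(r))\big],$$
where $r$ runs over the intervals common to the block and the window. Also $\|\theta(t)-\theta'(t)\|\le K\ell$.

By independence and Lemma 5, $E\|\Xi_t\|^2\le K\ell+o_s$. Moreover, $E\langle\mu^+,\Xi_t\rangle=o_s$, because $\langle\mu^+,x^*-x^{\pi(r)}\rangle=0$ in regular intervals. With (15) and the Cauchy–Schwarz inequality, these give
$$|E\langle\theta(t)^+,\Xi_t\rangle|\le K\sqrt{T\ell}+o_s.$$
By (14) and (18), one block changes the total expected cost by at most
$$-c\,\ell T^{3/2}+KT\big(\sqrt{T\ell}+\ell^2\big)+o_s.$$
Take $\ell=\lfloor c'\sqrt T\rfloor$ for a small constant $c'$. For large $T$, the change is at most $-cT^2+o_s$. There is one block every $2T$ intervals, and $o_s$ also averages to zero along these times. The LoC therefore falls by at least $cT/2$. ∎

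## VI. Related Work

Hou, Borkar and Kumar [2] introduced the interval model and proved that debt-based policies meet all feasible long-term requirements. Singh, Hou and Kumar [8] bounded cumulative debts on the iterated-logarithm scale. Hou [9] studied short-term performance for links of equal quality. The closest work is that of Guo and Hou [1], with a journal version [10], to whom the LoC objective and the MDVF policy are due. Guo et al. [11] extended the mean-and-variance approach to Markov ON-OFF channels, again under a pooling condition and with approximate performance models. We know of no earlier bound, uniform in the window length, on the excess LoC relative to all policies.

Several of our tools come from other work. Lemma 5(a) uses Hajek's drift argument [5] in the manner of Eryilmaz and Srikant [6] and of Maguluri and Srikant [7]. Singh and Stolyar [12] used the stability of queue differences to show that MaxWeight gives smooth service. Lemma 3 is in the tradition of the longest-queue-first theorem of Tassiulas and Ephremides [4], and we use it only as a tool. Summing one-step losses against a benchmark value function is a known route to constant regret; see Vera, Banerjee and Gurvich [13]. Nondegeneracy plays a similar role in the bounded-loss theorem of Jasin and Kumar [14]. The change of measure and local estimate in Theorem 2 adapt the method of Bahadur and Rao [15] to a controlled process.

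## VII. Conclusion

We have compared MDVF with all causal policies for the sliding-window LoC, without a Brownian approximation. For quadratic cost, its optimality gap is bounded in nondegenerate networks and has order $T$ in all others. Under complete resource pooling with small spare capacity and large $T$, its ratio to the optimal quadratic LoC is also close to one.

Our constants are not explicit, and they may grow with $N$ and as the network approaches degeneracy. We have not found an optimal policy for degenerate networks, or the optimal decay rate when the spare capacity is large.
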